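# Sharpness-Aware Minimization with Adaptive Regularization Can Overfit Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpness-Aware Minimization with Adaptive Regularization (SAMAR) aims to generalize better by tuning the weight of the sharpness term with a test on consecutive gradient norms. We show that this test can destroy a guarantee that the non-adaptive method has. We consider convex, smooth, Lipschitz losses, $n$ samples, batch size one, a small constant radius, and a normalization safeguarded near zero gradients. Let $T=\eta K$ be the learning rate times the number of steps. Every predetermined weight schedule within SAMAR's clipping range has expected generalization gap $O(T/n)$. In contrast, over two or more epochs in a fixed data order, the worst-case gap of SAMAR is $T/\sqrt n$ up to logarithms, for $\sqrt n\le T\le n/\log^2n$. With $\eta\propto1/\sqrt K$, two such epochs can give constant excess risk on a problem where SGD and SAM have excess risk at most $1/n$ with high probability. With the same learning rate and with-replacement sampling or reshuffling, the gap can be $\Omega(T^{3/2-\beta}/n)$ for any $\beta>0$, for between $\log^2n$ and $n/\log^5n$ epochs. The hard instances have dimension $O(n)$ and rely on exact arithmetic.

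## I. Introduction

Sharpness-Aware Minimization (SAM) [1] evaluates the gradient at an adversarially perturbed point in order to reach solutions that generalize well. Zou, Deng and Sun [2] proposed SAMAR, which mixes the SGD and SAM gradients with a weight $\lambda_k$. The weight rises when the ratio of two consecutive gradient norms reaches a threshold, and falls otherwise. They prove an $O(1/\sqrt K)$ stationarity rate for the training loss. Their main claim, that adapting the weight improves generalization, is supported by experiments. This leads us to ask:

> *Can a generalization guarantee for the adaptive weight be as good as the guarantee for a weight chosen in advance?*

At a constant radius, which is what the experiments of [2] use, the answer is no, even for smooth convex losses. Each ratio test passes up to one bit about the training set to the optimizer. We show that these bits can steer the iterate to a point with almost unchanged training loss and much larger population loss.

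### A. Contributions

Our results are for batch size one and a constant radius, under Assumptions 1–3 below.

1. We show that every predetermined schedule with weights at most $1-\delta$ has expected gap $O(T/n)$. For $K\ge n$, every data-dependent rule with such weights has expected gap $\tilde O(T/\sqrt n)$, in any dimension.

2. We show that the ratio rule of [2] attains the second bound up to logarithms, over two or more epochs in a fixed order, when $\sqrt n\le T\le n/\log^2n$. The training time for which generalization is guaranteed therefore drops from order $n$ to about $\sqrt n$.

3. For with-replacement sampling and reshuffling, with $\eta=\eta_0/\sqrt K$ and $n\log^2n\le K\le n^2/\log^5n$, we prove the lower bound $\Omega(T^{3/2-\beta}/n)$. This is a polynomial separation from predetermined schedules, but it does not match our upper bound.

### B. More Related Works

Zhao et al. [3] mix the SGD and SAM gradients with a fixed weight. Si and Yun [4] show that a constant radius can leave an optimization error, which concerns the training loss.

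The closest work is by Schliserman, Vansover-Hager and Koren [5]. They prove that full-batch SAM can have population risk $\Omega(\eta^2\rho^2K)$ on smooth convex realizable problems. There the gradients vanish at the minimizers, where the normalization is discontinuous. We remove this source of instability, so that the adaptive rule is the only cause of overfitting. Our fixed-order bound also persists as $\eta\to0$ with $\eta K$ fixed, whereas theirs vanishes.

Hardt et al. [6] prove the $O(T/n)$ bound for SGD on smooth convex losses, and our Theorem 1 follows their argument. For nonsmooth losses, Bassily et al. [7] prove the bound $O(\eta\sqrt K+T/n)$, and Vansover-Hager et al. [8] show that multi-pass SGD does overfit at the rate $\eta\sqrt K$. Our rate $T/\sqrt n$ exceeds this by the square root of the number of epochs, although our losses are smooth.

We borrow two ideas for the lower bounds. Random constraints indexed by a code are due to Feldman [9]. Recording past samples in the iterate and then moving toward a bad codeword comes from [10], [11] and [8]. Those works steer with subgradients, which smoothness rules out, so we steer with the ratio test. Our upper bound combines Maurey's sparsification [12], sample compression [13] and chaining. The scale $T/\sqrt n$ also appears in [14], in a bound on the distance between empirical and population trajectories of gradient descent.

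## II. Methodology

### A. Sharpness-Aware Minimization with Adaptive Regularization

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample and let $f(\mathbf x;z)$ be a loss on a Euclidean space. Define

$$F(\mathbf x)=\mathbb E_zf(\mathbf x;z),\qquad F_S(\mathbf x)=\frac1n\sum_{i=1}^nf(\mathbf x;z_i),\qquad \operatorname{gap}(\mathbf x)=F(\mathbf x)-F_S(\mathbf x).$$

Step $k$ uses the sample $\zeta_k=z_{i_k}$. The indices are drawn *with replacement*, by *reshuffling* in each epoch, or in the *fixed order* $i_k=1+(k\bmod n)$. Shuffling once has the same law as the fixed order.

---

**Algorithm 1** SAMAR [2], with a safeguard $\tau>0$

**Initialize:** $\mathbf x_0=\mathbf 0$, $\rho>0$, $\chi\ge1$, $\gamma>1$, $0<\delta<1/2$, $\lambda_0\in[\delta,1-\delta]$.

**For** $k=0,\dots,K-1$:

1. Compute $\mathbf g_k=\nabla f(\mathbf x_k;\zeta_k)$ and $\boldsymbol\epsilon_k=\rho\,\mathbf g_k/\max\{\|\mathbf g_k\|,\tau\}$.
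2. Set $\mathbf x_{k+1}=\mathbf x_k-\eta\,[(1-\lambda_k)\mathbf g_k+\lambda_k\nabla f(\mathbf x_k+\boldsymbol\epsilon_k;\zeta_k)]$.
3. If $k=0$ or $\|\mathbf g_k\|\ge\chi\|\mathbf g_{k-1}\|$, set $\lambda_{k+1}=\mathrm{Proj}_{[\delta,1-\delta]}(\gamma\lambda_k)$. Otherwise set $\lambda_{k+1}=\mathrm{Proj}_{[\delta,1-\delta]}(\lambda_k/\gamma)$.

**Return** $\mathbf x_K$.

---

While $\|\mathbf g_k\|\ge\tau$, this is exactly the algorithm of [2]. A *predetermined schedule* replaces step 3 by a deterministic sequence of weights, which may depend on the distribution but not on $S$. The schedules $\lambda_k\equiv0$ and $\lambda_k\equiv1$ are SGD and SAM.

### B. Generalization Analysis

**Assumption 1 (Convexity and Lipschitz Gradient.)** Each $f(\cdot;z)$ is nonnegative and convex, and has an $L$-Lipschitz gradient. Also $F(\mathbf 0)<\infty$.

**Assumption 2 (Bounded Gradient.)** $\|\nabla f(\mathbf x;z)\|\le G$ for all $\mathbf x,z$.

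**Assumption 3 (Hyperparameters.)** $\eta\le1/L$, $L\rho\le\sqrt\delta\,\tau$ and $4\chi\tau\le G$.

Write $T=\eta K$. The positive constants $c,C$ and those in asymptotic notation may depend on $L,G,\rho,\tau,\chi,\gamma,\delta$, and on $\eta_0,\beta$ where these appear. They do not depend on $n,K,\eta$.

**Theorem 1 (Predetermined Weights.)** Under Assumptions 1–3 and any of the three sampling schemes, every predetermined schedule with values in $[0,1-\delta]$ satisfies

$$|\mathbb E\operatorname{gap}(\mathbf x_K)|\le\frac{2G^2T}{n}.$$

**Theorem 2 (Arbitrary Adaptive Weights.)** Under Assumptions 1–3, let $K\ge n$. Let the weights $\lambda_k\in[0,1-\delta]$ and the indices $i_k$ depend on $S$ in any way. Then, for an absolute constant $C$,

$$|\mathbb E\operatorname{gap}(\mathbf x_K)|\le\frac{CG^2T\log^{3/2}(2n)}{\sqrt n}.$$

**Theorem 3 (Lower Bound for a Fixed Order.)** Let Assumption 3 hold and let $n$ be sufficiently large. Use the fixed order with $K=En$ for an integer $E\ge2$, and let $\log^2n\le T\le n/\log^2n$. There is a problem of dimension $O(n)$ that satisfies Assumptions 1–2 and has the following properties.

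(i) With probability at least $1-1/n$, SAMAR has $\|\mathbf g_k\|\ge\tau$ for all $k$, and

$$F(\mathbf x_K)-F(\mathbf 0)\ge c\min\Big\{\frac{T^2}n,\frac T{\sqrt n}\Big\},\qquad |F_S(\mathbf x_K)-F_S(\mathbf 0)|\le\frac{CT\log n}{n}.$$

Moreover, $\mathbb E\operatorname{gap}(\mathbf x_K)=\Omega(\min\{T^2/n,T/\sqrt n\})$.

(ii) Each predetermined schedule with values in $[0,1]$ has, with probability at least $1-1/n$, $\|\mathbf g_k\|\ge\tau$ for all $k$ and $F(\mathbf x_K)\le\inf F+1/n$.

**Theorem 4 (Lower Bound for Random Sampling.)** Let Assumption 3 hold, fix $\eta_0>0$ and $0<\beta<1/2$, and let $n$ be sufficiently large. Use with-replacement sampling or reshuffling, with $\eta=\eta_0/\sqrt K$ and $n\log^2n\le K\le n^2/\log^5n$. There is a problem of dimension $O(n)$ satisfying Assumptions 1–2 on which, with probability at least $1-1/n$, SAMAR has $\|\mathbf g_k\|\ge\tau$ for all $k$ and

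$$F(\mathbf x_K)-F(\mathbf 0)\ge\frac{c\,T^{3/2-\beta}}n,\qquad |F_S(\mathbf x_K)-F_S(\mathbf 0)|\le\frac{CT\log n}{n}.$$

Moreover, $\mathbb E\operatorname{gap}(\mathbf x_K)=\Omega(T^{3/2-\beta}/n)$.

The proofs are in the Appendix. Those of Theorems 3 and 4 do not use the condition $L\rho\le\sqrt\delta\,\tau$, and the safeguard is inactive on the stated events. These two theorems therefore hold for the unmodified algorithm of [2] at every constant radius.

## III. Hard Instances

### A. Construction

We arrange that a constant fraction of the ratio tests are almost ties. A very small convex term reads the history of samples from the iterate and breaks each tie as we prescribe. A second term vanishes near $\mathbf x_k$ but is active at $\mathbf x_k+\boldsymbol\epsilon_k$. It turns the weight into a force of constant size without affecting the ratio test.

We use this force to write into the iterate a codeword that no training sample penalizes. In a fixed order, the next sample is known after one epoch, so raising the weight at the right time selects a coordinate to write. Under random sampling, we instead use the weight to drive a small linear system whose state selects the coordinate.

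### B. Analysis of Results

Table I specializes the theorems to the learning rate analyzed in [2].

**Table I.** Worst-case expected gap for $\eta=\eta_0/\sqrt K$, under Assumptions 1–3.

| Sampling | Steps $K$ | Predetermined weights in $[0,1-\delta]$ | SAMAR |
|---|---|---|---|
| Fixed order | $2n$ | $O(n^{-1/2})$ | $\Omega(1)$ |
| Fixed order | $En$, $2\le E\le n/\log^5n$ | $O(\sqrt{E/n})$ | $\tilde\Theta(\sqrt E)$ |
| With replacement or reshuffling | $\lceil n^a\rceil$, $4/3<a<2$ | tends to $0$ | tends to $\infty$ |

In the first row, the iterates have norm $O(\log n)$ with high probability. The diverging gaps use iterates of growing norm, as they must for Lipschitz losses.

The shrinking radius in the convergence theorem of [2] does not permit such a failure. Appendix A shows that every weight rule stays within $\rho\sqrt{LT}$ of SGD on these losses. For $\rho=\rho_0/\sqrt K$, no rule can therefore improve or worsen the population loss of SGD by more than $O(K^{-1/4})$.

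Our instances depend on $n$, $K$ and the hyperparameters, and they decide the ratio tests by extremely small margins. They limit what can be proved under the usual assumptions. They do not predict behavior on the benchmarks of [2].

## IV. Conclusions

On smooth convex losses at a small constant radius, SAMAR's ratio rule loses the $O(T/n)$ guarantee of predetermined weights. In a fixed order and for $\sqrt n\le T\le n/\log^2n$, it is as bad as any rule with the same clipping, up to logarithms. Under random sampling, the training time at which its worst-case gap stops vanishing lies between $n^{1/2-o(1)}$ and $n^{2/3+o(1)}$, for $K\ge n$. We leave the exact exponent open.

## Appendix

### A. Proof of Theorem 1

Write step 2 as $\mathbf x\mapsto\mathbf x-\eta\,\mathbf s_{z,\lambda}(\mathbf x)$. The vector $\mathbf s_{z,\lambda}$ is affine in $\lambda$ and has norm at most $G$.

**Lemma 1 (Cocoercivity.)** For $\lambda\in[0,1-\delta]$, the map $\mathbf s=\mathbf s_{z,\lambda}$ satisfies

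$$\langle\mathbf s(\mathbf x)-\mathbf s(\mathbf x'),\mathbf x-\mathbf x'\rangle\ge\frac1{2L}\|\mathbf s(\mathbf x)-\mathbf s(\mathbf x')\|^2 .$$

*Proof.* Let $\mathbf A$ be the difference of the gradients at $\mathbf x$ and $\mathbf x'$, and $\mathbf B$ the difference at the two perturbed points. The perturbation is $\rho$ times the projection of $\nabla f/\tau$ onto the unit ball. Hence the two perturbations differ by at most $\rho\|\mathbf A\|/\tau\le\sqrt\delta\|\mathbf A\|/L$. Then

$$\begin{aligned}L\langle(1-\lambda)\mathbf A+\lambda\mathbf B,\mathbf x-\mathbf x'\rangle&\overset{(a)}\ge(1-\lambda)\|\mathbf A\|^2+\lambda\|\mathbf B\|^2-\lambda\sqrt\delta\|\mathbf A\|\|\mathbf B\|\\&\overset{(b)}\ge\tfrac12\big[(1-\lambda)\|\mathbf A\|^2+\lambda\|\mathbf B\|^2\big]\ \ge\ \tfrac12\|(1-\lambda)\mathbf A+\lambda\mathbf B\|^2 .\end{aligned}$$

Here (a) applies cocoercivity of smooth convex gradients to both pairs of points, and (b) uses Young's inequality and $\lambda\delta\le1-\lambda$. ∎

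Since $\eta\le1/L$, each step is nonexpansive. Let $\mathbf x_K^{(i)}$ be the output when $z_i$ is replaced by an independent copy and the indices are kept. If index $i$ is used $N_i$ times, then $\|\mathbf x_K-\mathbf x_K^{(i)}\|\le2\eta GN_i$. Since $\sum_iN_i=K$,

$$|\mathbb E\operatorname{gap}(\mathbf x_K)|=\Big|\frac1n\sum_i\mathbb E\big[f(\mathbf x_K^{(i)};z_i)-f(\mathbf x_K;z_i)\big]\Big|\le\frac{2G^2T}n.\qquad∎$$

*Distance to SGD.* Let $\|\boldsymbol\epsilon\|\le\rho$ and $\mathbf B=\nabla f(\mathbf x+\boldsymbol\epsilon;z)-\nabla f(\mathbf x';z)$. Cocoercivity gives

$$\|\mathbf x-\mathbf x'-\eta\mathbf B\|^2-\|\mathbf x-\mathbf x'\|^2\le-\eta\|\mathbf B\|^2/L+2\eta\rho\|\mathbf B\|\le\eta L\rho^2 .$$

Take the convex combination of the cases $\boldsymbol\epsilon=\mathbf 0$ and $\boldsymbol\epsilon=\boldsymbol\epsilon_k$, and sum over $k$. This gives the bound $\rho\sqrt{LT}$ of Section III-B for all weights in $[0,1]$. Related perturbation estimates appear in [5].

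### B. Proof of Theorem 2

Fix an integer $1\le m\le n$. A *word* is a list of at most $2m$ pairs $(i,\mu)\in[n]\times\{0,1-\delta\}$. It defines a point by starting at $\mathbf 0$ and applying the steps $\mathbf y\mapsto\mathbf y-\frac Tm\mathbf s_{z_i,\mu}(\mathbf y)$ in order.

**Sparsification.** We claim that every possible output lies within $4GT/\sqrt m$ of the point of some word. Fix $S$, the indices and the weights. Draw independent $B_k\sim\mathrm{Bernoulli}(m/K)$ and $\mu_k\in\{0,1-\delta\}$ with $\mathbb E\mu_k=\lambda_k$. Set

$$\mathbf y_0=\mathbf 0,\qquad \mathbf y_{k+1}=\mathbf y_k-\tfrac TmB_k\,\mathbf s_{\zeta_k,\mu_k}(\mathbf y_k).$$

The conditional mean of the increment is $-\eta\,\mathbf s_{\zeta_k,\lambda_k}(\mathbf y_k)$. When we expand the squared distance to $\mathbf x_{k+1}$, the cross term is nonpositive by Lemma 1. Thus

$$\mathbb E\|\mathbf x_{k+1}-\mathbf y_{k+1}\|^2\le\mathbb E\|\mathbf x_k-\mathbf y_k\|^2+2\eta^2G^2+\frac{2G^2T^2}{mK}.$$

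Summing gives $\mathbb E\|\mathbf x_K-\mathbf y_K\|^2\le4G^2T^2/m$. By Markov's inequality, the distance exceeds $4GT/\sqrt m$ with probability at most $1/4$, and $\sum_kB_k>2m$ with probability at most $1/2$. This proves the claim.

**Chaining.** Let $\mathbf y^{(m)}$ be such an approximation for $m=1,2,4,\dots,m_*$, where $n/2<m_*\le n$. Put $\mathbf y^{(1/2)}=\mathbf 0$, the point of the empty word. Then $\|\mathbf y^{(m)}-\mathbf y^{(m/2)}\|\le r_m:=10GT/\sqrt m$.

There are at most $(2n+1)^{3m}$ pairs of words at levels $m$ and $m/2$. Fix one pair, with points $\mathbf y,\mathbf y'$. It involves a set $I$ of at most $3m$ indices. The function

$$h(z)=\big(f(\mathbf y;z)-f(\mathbf y';z)\big)\,\mathbb 1\{\|\mathbf y-\mathbf y'\|\le r_m\}$$

depends only on $(z_i)_{i\in I}$, and $|h|\le Gr_m$. In the sum $\frac1n\sum_i(\mathbb E_zh-h(z_i))$, the indices in $I$ contribute at most $6mGr_m/n$ in absolute value. Given $(z_i)_{i\in I}$, the rest is centered and sub-Gaussian with variance proxy $G^2r_m^2/n$. The maximal inequality over all pairs gives

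$$\mathbb E\big|\operatorname{gap}(\mathbf y^{(m)})-\operatorname{gap}(\mathbf y^{(m/2)})\big|\le\frac{6mGr_m}n+Gr_m\sqrt{\frac{2\log(2(2n+1)^{3m})}n}\le CG^2T\sqrt{\frac{\log 2n}n}.$$

Sum over the $O(\log2n)$ levels. Finally, $|\operatorname{gap}(\mathbf x_K)-\operatorname{gap}(\mathbf y^{(m_*)})|\le8G^2T/\sqrt{m_*}$ and $\mathbb E\operatorname{gap}(\mathbf 0)=0$. ∎

### C. Programming the Ratio Rule

From now on $n$ is sufficiently large, and "with high probability" means with probability $1-n^{-\omega(1)}$.

Let $H(t)=t^2/2$ for $|t|\le1$ and $H(t)=|t|-1/2$ otherwise. For a nonempty closed convex set $Q$, the function $H(\operatorname{dist}(\cdot,Q))$ is the Moreau envelope of the distance to $Q$. It is convex and 1-Lipschitz, and has a 1-Lipschitz gradient. Within distance 1 of $Q$, its gradient is $\mathbf y-\mathrm{Proj}_Q\mathbf y$. Set

$$d=\lfloor n/100\rfloor,\qquad\kappa=\min\Big\{\frac\tau2,\frac{L\rho}{64+4\rho}\Big\},\qquad\delta'=\min\{\gamma\delta,1-\delta\},\qquad\Gamma=\delta'-\delta .$$

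**Samples.** A sample is $z=(j,\sigma,b,V)$, with independent components. The *address* $j\in[d]$, the *sign* $\sigma\in\{\pm1\}$ and the *label* $b\in\{0,1\}$ are uniform. The set $V$ is a random subset of a finite code $U$, chosen later. A sequence $\zeta_0,\dots,\zeta_{K-1}$ is *balanced* if no address occurs more than $M=2(K/n)\log n$ times.

**Programs.** Let $k_0=1+\lceil\log_\gamma(1/\delta)\rceil$. Step $k>k_0$ is *open* if $\zeta_{k-2}$ and $\zeta_{k-1}$ have labels $0$ and $1$, respectively. A *program* chooses, at each open step and from $\zeta_0,\dots,\zeta_{k-1}$ alone, whether to *fire*.

The program's weights are those that step 3 of Algorithm 1 produces if the test at step $k\ge1$ succeeds exactly when step $k+1$ fires. Then $\lambda_{k_0}=\delta$. Consecutive steps cannot both be open. So for $k>k_0$, the weight is $\delta'$ if step $k$ fires and $\delta$ otherwise.

**Machines.** A *machine* on $\mathbb R^{d'}$ assigns to each $z$:

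- a vector $\mathbf p_z$, whose norm is at most 1 and does not depend on $z$;
- a convex $\frac1{20}$-Lipschitz function $\Phi_z$, with a 1-Lipschitz gradient and $\Phi_z(\mathbf 0)=0$;
- a closed convex set $C_z\ni\mathbf 0$.

Its *run* is

$$\mathbf y_0=\mathbf 0,\qquad\mathbf y_{k+1}=\mathbf y_k-\kappa\eta\big(\mathbf p_{\zeta_k}+\lambda_k\nabla\Phi_{\zeta_k}(\mathbf y_k)\big).\tag{1}$$

The run is *safe for $z$* if, for all $k\le K$,

$$|\Phi_z(\mathbf y_k)|\le\rho/20,\qquad\langle\mathbf p_z,\mathbf y_k\rangle\ge-1,\qquad\mathbf y_k+[0,\rho]\,\mathbf p_z\subset\operatorname{int}C_z.\tag{2}$$

**Lemma 2 (Simulation.)** Let $1\le T\le n/\log^2n$. For every machine and program there is a loss on $\mathbb R^{d+d'+2}$ that satisfies Assumptions 1–2 and has the following property.

Either run SAMAR and give the machine the program's weights, or give both the same predetermined weights in $[0,1]$. Suppose that the sample sequence is balanced and the machine's run is safe for every $z\in S$. Then:

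(a) $\|\mathbf g_k\|\ge\tau$ and $\|\mathbf x_k\|\le\|\mathbf y_k\|+O(1+T\log n/\sqrt n)$ for all $k$.

(b) $F(\mathbf x_K)-F(\mathbf 0)\ge\kappa\,\mathbb E_z[\langle\mathbf p_z,\mathbf y_K\rangle+H(\operatorname{dist}(\mathbf y_K,C_z))]-1/n$.

(c) $|F_S(\mathbf x_K)-F_S(\mathbf 0)|\le\kappa\max_z|\langle\mathbf p_z,\mathbf y_K\rangle|+O(T\log n/n)$.

(d) If $\mathbb E\mathbf p_z=\mathbf 0$ and the run is safe for all $z$, then $F(\mathbf x_K)\le\inf F+1/n$.

*Proof.* **Step 1: the loss.** Write $\mathbf x=(\mathbf a,\mathbf y,w,w')\in\mathbb R^d\times\mathbb R^{d'}\times\mathbb R\times\mathbb R$. Let

$$\mathbf q_z=(q_b\,\sigma\mathbf e_j,\ \kappa\mathbf p_z,\ 0,\ 0),$$

where $q_b>0$ is chosen so that $\|\mathbf q_z\|=2\tau\chi^b\le G/2$. Then $q_b\ge0.9\|\mathbf q_z\|$. For parameters $0<h\le\min\{1,\rho/10\}$ and $c_z\in[0,1]$, put

$$\Theta_z(\mathbf x)=\sigma a_j+\Phi_z\big(\mathbf y-\rho\kappa\mathbf p_z/\|\mathbf q_z\|\big)+hH(w-c_z).$$

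This function is convex and 2-Lipschitz, and has a 1-Lipschitz gradient.

We need two convex nondecreasing $C^1$ functions. The function $\psi$ vanishes on $(-\infty,\rho/4]$, and its derivative rises linearly to 1 at $\rho/2$ and then stays at 1. The function $\phi$ equals $t$ for $t\ge-G(1+\rho)$. To the left of that point, its derivative falls linearly at rate $L/G^2$ until it reaches 0, and then stays at 0. Define

$$f(\mathbf x;z)=\phi(\langle\mathbf q_z,\mathbf x\rangle)+\kappa\psi(\Theta_z(\mathbf x))+\kappa H(\operatorname{dist}(\mathbf y,C_z))+\varepsilon R_z(w,w').\tag{3}$$

The function $R_z\ge-1$ is built in Step 4. It is convex and has a bounded, Lipschitz gradient.

All four terms are convex. The first three have Lipschitz constants at most $G/2$, $2\kappa$ and $\kappa$, which sum to at most $7G/8$. Their smoothness constants are at most $L/4$, $\kappa(16/\rho+1)$ and $\kappa$, which sum to at most $3L/4$. The loss is bounded below by a constant. After adding a constant, which we omit, it satisfies Assumptions 1–2 for small $\varepsilon$.

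**Step 2: the dynamics for $\varepsilon=0$ and given weights.** We show by induction that $\mathbf y_k$ follows (1), that $w_k\in[0,1]$ and $w_k'=0$, and that each step changes $\mathbf a$ only at the current address, by at most $\eta G$. The last property and balance give

$$\|\mathbf a_k\|_\infty\le\eta GM=2GT\log n/n\le\rho/20.\tag{4}$$

If the run is safe for $z$, then (2) and (4) give $\Theta_z(\mathbf x_k)\le\rho/5$ and $\langle\mathbf q_z,\mathbf x_k\rangle>-G(1+\rho)$. Therefore

$$\text{the first three terms of (3) sum to }\langle\mathbf q_z,\mathbf x\rangle\text{ for all }\mathbf x\text{ near }\mathbf x_k.\tag{5}$$

Take $z=\zeta_k$. The perturbation is $\rho\mathbf q_z/\|\mathbf q_z\|$. At the perturbed point, $\Theta_z\ge0.9\rho-\rho/10>\rho/2$, the function $\phi$ is still linear, and the third term still vanishes. The gradient there is

$$\mathbf q_z+\kappa\big(\sigma\mathbf e_j,\ \nabla\Phi_z(\mathbf y_k),\ h(w_k-c_z),\ 0\big).$$

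This completes the induction, with

$$w_{k+1}=(1-\theta_k)w_k+\theta_kc_{\zeta_k},\qquad\theta_k=\kappa\eta h\lambda_k\in[0,1].$$

**Step 3: the coordinate $w$ records the history.** For any history $\omega=(\zeta_0,\dots,\zeta_{k-1})$ with $k<K$, use the program's weights to define

$$w_\omega=\sum_{i<k}c_{\zeta_i}\theta_i\prod_{i<l<k}(1-\theta_l).$$

This is a polynomial in $h$ and $(c_z)$. We claim that distinct histories give distinct polynomials.

Suppose that two distinct histories give the same polynomial. Setting every $c_z=1$ shows that they have the same product $\prod_{l<k}(1-\theta_l)$. Its degree in $h$ is $k$, so they have the same length. Let $i$ be the first position at which they differ. Their weights agree through index $i$, so their products $\prod_{i<l<k}(1-\theta_l)$ agree too. Hence the summands with index below $i$ agree. Among the remaining summands, only the one with index $i$ has degree $k-i$ in $h$. Its leading coefficient is a nonzero multiple of $c_{\zeta_i}$, which is a different variable for the two histories. This is a contradiction.

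There are finitely many histories, so we can fix $h$ and $(c_z)$ for which all the numbers $w_\omega\in[0,1]$ are distinct.

**Step 4: the term $R_z$.** Consider a history $\omega$ of length $k$ followed by $\zeta_k=z$. These samples determine which of the tests at steps $1,\dots,k$ should succeed according to the program. If $k_+$ should succeed and $k_-$ should fail, put $N(\omega,z)=(2\chi)^{K+k_+-k_-}\ge1$. Consider

$$\max\Big\{-1,\ \max_\omega\Big(w_\omega w-\tfrac12w_\omega^2+w'\sqrt{N(\omega,z)^2-w_\omega^2}\Big)\Big\}.$$

At $(w_\omega,0)$, the piece indexed by $\omega$ is the unique maximizer. Let $R_z$ be the convolution of this function with a smooth probability density of sufficiently small support. Then $R_z$ has the properties required in Step 1, and $\|\nabla R_z\|=N(\omega,z)$ near $(w_\omega,0)$.

**Step 5: small $\varepsilon>0$.** For given weights, the iterates depend continuously on $\varepsilon$ and on the weights. There are finitely many training sets and index sequences. So as $\varepsilon\to0$, the iterates converge to those of Step 2, uniformly over these choices and over weights in $[0,1]^K$.

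Use the program's weights. For small $\varepsilon$, (5) and Step 4 give $\|\mathbf g_k\|^2=4\tau^2\chi^{2b_k}+\varepsilon^2N_k^2$. Here $b_k$ is the label of $\zeta_k$ and $N_k=N((\zeta_0,\dots,\zeta_{k-1}),\zeta_k)$. Thus

$$\|\mathbf g_k\|^2-\chi^2\|\mathbf g_{k-1}\|^2=4\tau^2\big(\chi^{2b_k}-\chi^{2+2b_{k-1}}\big)+\varepsilon^2\big(N_k^2-\chi^2N_{k-1}^2\big).$$

If the test should succeed, the first bracket is zero and the second is positive. Otherwise the first is nonpositive and the second is negative. By induction, SAMAR generates exactly the program's weights.

It remains to check (a)–(d) at $\varepsilon=0$, since the stated slack absorbs the effect of a small $\varepsilon$. Part (a) follows from $\|\mathbf q_z\|\ge2\tau$ and (4). We have $f(\mathbf 0;z)=0$ and, everywhere,

$$f(\mathbf x;z)\ge\langle\mathbf q_z,\mathbf x\rangle+\kappa H(\operatorname{dist}(\mathbf y,C_z)).$$

The $\mathbf a$-part of $\mathbf q_z$ has mean zero, which gives (b). Part (c) follows from (4) and (5). In case (d), the last display gives $F\ge0$, and (5) gives $F(\mathbf x_K)=0$. ∎

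Both lower bounds also use the following three facts.

**Balance.** The probability that some address occurs more than $\log n$ times in $S$ is at most $d\,(en/(d\log n))^{\log n}=n^{-\omega(1)}$. Under the fixed order or reshuffling with $K\ge n$, each index is used at most $2K/n$ times. With replacement and $K\ge n\log^2n$, the same holds with high probability by Chernoff's bound. So the sequence is balanced with high probability.

**Free codewords.** Let $|U|=\lceil e^{2\nu W}\rceil$, and let $V$ contain each codeword independently with probability $\nu W/n\le1/4$. A codeword is *free* if it lies in no set $V$ of the training sample. Each codeword is free independently with probability at least $e^{-3\nu W/2}$. So a free codeword exists with probability at least $1-\exp(-e^{\nu W/2})$.

**Expectations.** We always have $|\operatorname{gap}(\mathbf x_K)-\operatorname{gap}(\mathbf 0)|\le2G^2T$, and $\mathbb E\operatorname{gap}(\mathbf 0)=0$. An event of probability at most $1/n$ therefore contributes $O(T/n)$ to the expected difference. In both theorems, $T\log n/n$ is of smaller order than the claimed increase of $F$. Hence the bounds in expectation follow from the bounds in probability.

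### D. Proof of Theorem 3

Let $\nu>0$ be a small constant and take $W=n$ above. Choose $U\subset\{\pm d^{-1/2}\}^d$ so that any two codewords agree in at most $0.55d$ coordinates. A random pair violates this with probability at most $e^{-d/200}$, so such a code exists for small $\nu$.

Put $\eta'=\kappa\eta/20$ and $r=\eta'\Gamma(E-1)\sqrt d=\Theta(T/\sqrt n)$. Use the machine on $\mathbb R^d$ given by

$$\mathbf p_z=\frac{\delta\sigma\mathbf e_j}{20},\qquad\Phi_z(\mathbf y)=-\frac{\sigma y_j}{20},\qquad C_z=\{\mathbf y:\langle\mathbf u,\mathbf y\rangle\le0.7r\ \text{ for all }\mathbf u\in V\}.$$

Then $\mathbb E\mathbf p_z=\mathbf 0$, and step $k$ adds $\eta'(\lambda_k-\delta)\sigma\mathbf e_j$ to $\mathbf y$. On a balanced sequence, $\|\mathbf y_k\|_\infty=O(T\log n/n)=o(1)$. So the first two conditions in (2) hold for all $z$, and the right side of Lemma 2(c) is $O(T\log n/n)$. Also $\rho|\langle\mathbf u,\mathbf p_z\rangle|=O(d^{-1/2})=o(r)$ for all $\mathbf u\in U$.

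**Part (i).** Call a position $i\ge3$ *open* if $z_{i-2}$ and $z_{i-1}$ have labels $0$ and $1$. Call an address *usable* if it occurs at open positions with each of the two signs.

Consider only the positions $3,6,9,\dots$, which depend on disjoint triples of samples. These positions fail to make a given address usable with probability at most $2e^{-\lfloor n/3\rfloor/(8d)}\le2e^{-4}<0.04$. Changing one triple changes the number of such addresses by at most 1. By McDiarmid's inequality, at least $0.9d$ addresses are usable with high probability.

The program does not fire during the first epoch. It then knows $S$ and picks a free codeword $\mathbf u^*$, which exists with high probability. For each usable address $j$, it picks one open position with address $j$ and sign $\operatorname{sign}(u_j^*)$. It fires at exactly these positions in every later epoch. On all other histories it does not fire.

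The steps $k\le k_0$ change each $\langle\mathbf u,\mathbf y\rangle$ by $O(d^{-1/2})=o(r)$. Apart from their contribution, coordinate $j$ of $\mathbf y_k$ lies between $0$ and $ru_j^*$, and it ends at $ru_j^*$ if $j$ is usable. Hence

$$\langle\mathbf u,\mathbf y_k\rangle\le(0.55+o(1))r\quad(\mathbf u\ne\mathbf u^*,\ k\le K),\qquad\langle\mathbf u^*,\mathbf y_K\rangle\ge(0.9-o(1))r.$$

Since $\mathbf u^*$ is free, the run is safe for every $z\in S$. A fresh sample has $\mathbf u^*\in V$ with probability $\nu$, and in that case $\operatorname{dist}(\mathbf y_K,C_z)\ge r/10$. Lemma 2(b) gives

$$F(\mathbf x_K)-F(\mathbf 0)\ge\kappa\nu H(r/10)-1/n\ge c\min\{T^2/n,T/\sqrt n\}.$$

Parts (a) and (c) of Lemma 2 give the other claims. Since $\|\mathbf y_k\|\le r+O(1)$, part (a) also gives the norm bound quoted in Section III-B.

**Part (ii).** Fix a predetermined schedule and condition on the addresses. Then $\langle\mathbf u,\mathbf y_k\rangle$ is a sum of $n$ independent signs, with coefficients of size at most $\eta'E/\sqrt d\le2r/(\Gamma d)$. For small $\nu$, Hoeffding's inequality gives

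$$\Pr[\langle\mathbf u,\mathbf y_k\rangle\ge0.6r]\le\exp(-0.045\,\Gamma^2d^2/n)\le e^{-4\nu n}.$$

Take a union bound over $\mathbf u\in U$ and $k\in\{0,E,2E,\dots,nE\}$. Between these times, each inner product changes by at most $\eta'E/\sqrt d=o(r)$. So with high probability the run is safe for all $z$, and parts (a) and (d) of Lemma 2 apply. ∎

### E. Proof of Theorem 4

Fix an integer $m\ge2$ with $4/(m-1)\le\beta$. Put $A=\operatorname{diag}(1,\dots,m+1)$ and $\bar I=\Gamma/40$. For $\boldsymbol\alpha=(\alpha^0,\boldsymbol\alpha')\in\mathbb R\times\mathbb R^m$, consider the system with scalar input

$$\dot{\boldsymbol\alpha}(t)=-A\boldsymbol\alpha(t)+I(t)\mathbf 1,\qquad\boldsymbol\alpha(0)=\mathbf 0,\qquad|I(t)|\le\bar I.\tag{6}$$

Its solutions satisfy $\|\boldsymbol\alpha\|_\infty\le\bar I$ and $\|\dot{\boldsymbol\alpha}\|\le C_1$ for a constant $C_1$.

**Lemma 3 (Pulses.)** There are constants $\ell\ge4$ and $\mu,c_1>0$, and a point $\boldsymbol\alpha_*$, with the following property. For every unit vector $\boldsymbol\theta\in\mathbb R^m$, some input on $[0,\ell]$ gives

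$$\boldsymbol\alpha(2)=\boldsymbol\alpha_*+(0,\mu\boldsymbol\theta),\qquad\boldsymbol\alpha(\ell)=\mathbf 0,\qquad\alpha^0(t)\le\alpha_*^0-c_1|t-2|\ \text{ on }[0,\ell].$$

*Proof.* By scaling, we may take $\bar I=1$. The linear map $I\mapsto\int_0^1e^{-A(1-t)}\mathbf 1\,I(t)\,dt$ from $C[0,1]$ is onto, because distinct exponentials are linearly independent. So inputs with $|I|\le1/4$ produce every vector of norm at most some $\mu_0>0$. Put $\mu=\mu_0e^{-m-1}$.

On $[0,1]$, use such a small input to reach $e^A(0,\mu\boldsymbol\theta)$. On $[1,2]$, use $I=1$. This gives the first identity, with $\boldsymbol\alpha_*=\int_0^1e^{-At}\mathbf 1\,dt$. On $[2,\ell-1]$, use $I=0$, with $\ell$ so large that $\|\boldsymbol\alpha(\ell-1)\|\le\min\{\mu_0,1/4\}$ for every $\boldsymbol\theta$. On the last interval, use a small input to return to $\mathbf 0$.

On the first and last intervals, $\alpha^0\le1/4<\alpha_*^0=1-1/e$. On the middle two intervals, $\alpha^0$ rises to $\alpha_*^0$ and then falls, with slopes bounded away from zero. This gives $c_1$. ∎

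We call $t=2$ the *peak* of the pulse.

**Step 1: the machine.** Let $c_0>0$ be a small constant depending on $m$ and $\rho$, and let $J$ be a large constant integer. Put

$$\eta'=c_0\kappa\eta,\qquad t_*=\eta'\delta K/3,\qquad W=\lfloor t_*/\ell\rfloor=\Theta(T).$$

The machine has $JW$ *cells*. By the volumetric packing bound on the sphere, there are unit vectors $\boldsymbol\theta_1,\dots,\boldsymbol\theta_{JW}\in\mathbb R^m$ whose pairwise inner products are at most $1-10\Delta$, where $\Delta=\Theta(W^{-2/(m-1)})$. Let $\xi=\min\{1,c_1/(2C_1)\}$ and $D=\xi\mu\Delta$. Define the 2-Lipschitz affine functions

$$\Lambda_i(\boldsymbol\alpha)=\alpha^0-\alpha_*^0+\xi\langle\boldsymbol\theta_i,\boldsymbol\alpha'-\boldsymbol\alpha_*'\rangle-\xi\mu(1-\Delta).$$

During the pulse for $\boldsymbol\theta_l$, at time distance $s$ from its peak, Lemma 3 gives

$$D-2C_1s\le\Lambda_l\le D-c_1s/2,\qquad\Lambda_i\le-9D\quad(i\ne l).\tag{7}$$

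Applying this at the start of each pulse shows that $\Lambda_i(\mathbf 0)\le D-c_1\le-9D$ for every $i$.

Let $\mathbf y=(\boldsymbol\alpha,\mathbf v)$ with $\mathbf v\in\mathbb R^{JW}$, and let $Q=\{\mathbf y:\Lambda_i(\boldsymbol\alpha)\le v_i\text{ for all }i\}$. Put $\bar\lambda=\delta+\bar I$. For every $z$, set

$$\mathbf p_z=c_0\bar\lambda(\mathbf 1,\mathbf 0),\qquad\Phi_z(\mathbf y)=c_0\Big[\sum_{i=0}^m(i+1)H(\alpha^i)-\langle\mathbf 1,\boldsymbol\alpha\rangle+H(\operatorname{dist}(\mathbf y,Q))\Big].$$

For small $c_0$, these meet the requirements of a machine. They also satisfy the first two conditions in (2) whenever $\|\boldsymbol\alpha\|_\infty\le1$ and $\operatorname{dist}(\mathbf y,Q)\le1$. The sets $C_z$ do not affect the run, and we choose them in Step 5.

Split the cells into $W$ groups of size $J$. A codeword selects one cell from each group. We identify it with the indicator vector of these cells divided by $\sqrt W$. Two random codewords share more than $2W/J$ cells with probability at most $e^{-2W/J^2}$. So for $\nu=1/(4J^2)$, there is a code of size $\lceil e^{2\nu W}\rceil$ in which any two codewords share at most $2W/J$ cells. Let $V$ contain each codeword independently with probability $\nu W/n$.

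**Step 2: the program.** With high probability, all samples appear within the first $K_0=\lfloor\delta K/4\rfloor$ steps and a free codeword exists. After $K_0$ steps, the program picks a codeword $\mathbf u^*$ absent from all the sets $V$ seen so far, or an arbitrary codeword if there is none.

Let $I(t)$ consist of the $W$ pulses for the cells of $\mathbf u^*$, placed consecutively from time $t_*$, and let it vanish elsewhere. Let $\boldsymbol\alpha(t)$ solve (6) with this input. Define

$$h_k=\eta'\lambda_k,\qquad t_k=\sum_{i<k}h_i,\qquad\mathrm{err}_k=\sum_{i<k}\eta'(\lambda_i-\bar\lambda)-\int_0^{t_k}I(t)\,dt.$$

The program fires at an open step $k$ exactly when $\mathrm{err}_k<0$. This uses only past samples, since $t_k<t_*$ for $k\le K_0$.

**Step 3: the weights track the input.** Let $B=\lceil\log^2n\rceil$. We claim that, with high probability, every window of $B$ steps after $k_0$ contains at least $B/20$ open steps.

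Under reshuffling, at least half of the window lies in one epoch. That part contains at least $B/4-2$ disjoint pairs of independent uniform labels, each of which opens a step of the window with probability $1/4$. With replacement, condition on an $S$ in which each label has frequency at least $1/3$, which holds with high probability. There are then at least $B/2-2$ independent pairs, each opening a step with probability at least $2/9$. Hoeffding's inequality and a union bound over windows prove the claim.

For $k>k_0$, the increment of $\mathrm{err}_k$ lies in $[38,40]\,\eta'\bar I$ if step $k$ fires, and in $[-2,0]\,\eta'\bar I$ otherwise. So the error does not increase while it is nonnegative. Over any $B$ steps during which it is negative, its net change is at least $\eta'\bar IB(38-2\cdot19)/20=0$. The steps $k\le k_0$ contribute $O(\eta)$. Therefore

$$|\mathrm{err}_k|=O(\eta B)\quad\text{for all }k\le K.\tag{8}$$

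Since $\eta=\eta_0^2/T$ and $T\ge\eta_0\sqrt n\log n$, we have $\eta B=o(D)$ and $\eta B=O(T/n)$.

**Step 4: the machine tracks the pulses.** We prove by induction that

$$\|\boldsymbol\alpha_k-\boldsymbol\alpha(t_k)\|\le D/8\qquad\text{and}\qquad\mathbf v_k\ge\mathbf 0.\tag{9}$$

Assume this up to step $k$. By (7), the only constraint of $Q$ that $\mathbf y_k$ can violate belongs to the cell $l$ of the current pulse. The violation is at most $5D/4$, and every other constraint has slack at least $8D$. Projecting onto constraint $l$ subtracts $\pi_k(1,\xi\boldsymbol\theta_l,-\mathbf e_l)$, where

$$\pi_k=\frac{(\Lambda_l(\boldsymbol\alpha_k)-v_{k,l})_+}{2+\xi^2}\le D.$$

Outside the pulses, we set $\pi_k=0$. The projection changes every other constraint by at most $2D$, so it is the projection onto $Q$. In particular, $\operatorname{dist}(\mathbf y_k,Q)\le1$. Since also $\|\boldsymbol\alpha_k\|_\infty\le1$, the run (1) becomes

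$$\boldsymbol\alpha_{k+1}=(\mathrm{Id}-h_kA)\boldsymbol\alpha_k+\eta'(\lambda_k-\bar\lambda)\mathbf 1-h_k\pi_k(1,\xi\boldsymbol\theta_l),\qquad\mathbf v_{k+1}=\mathbf v_k+h_k\pi_k\mathbf e_l.$$

Thus $\mathbf v_{k+1}\ge\mathbf 0$. By (7) and (9), $\pi_i>0$ requires $t_i$ to lie within $5D/(2c_1)$ of a peak. So each pulse contributes at most $C_2D^2$ to $\sum_{i\le k}h_i\pi_i$, where $C_2=5/c_1+1$.

Put $\mathbf Z_k=\boldsymbol\alpha_k-\boldsymbol\alpha(t_k)-\mathrm{err}_k\mathbf 1$. Integrating (6) over $[t_k,t_{k+1}]$ and subtracting gives

$$\mathbf Z_{k+1}=(\mathrm{Id}-h_kA)\mathbf Z_k-h_k\,\mathrm{err}_kA\mathbf 1-h_k\pi_k(1,\xi\boldsymbol\theta_l)+O(h_k^2).$$

We have $\mathbf Z_0=\mathbf 0$ and $\|\mathrm{Id}-h_kA\|\le1-h_k$. Unrolling the recursion and using (8),

$$\|\boldsymbol\alpha_{k+1}-\boldsymbol\alpha(t_{k+1})\|\le O(\eta B)+2\sum_{i\le k}e^{-(t_{k+1}-t_{i+1})}h_i\pi_i.\tag{10}$$

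The peaks are $\ell$ apart, so the last sum is bounded by a geometric series and is $O(D^2)$. The right side is therefore $o(D)$, which proves (9).

The pulses end by time $2t_*$, while $t_K\ge3t_*$. Hence $\boldsymbol\alpha(t_K)=\mathbf 0$, and (10) gives

$$|\langle\mathbf p_z,\mathbf y_K\rangle|\le\|\boldsymbol\alpha_K\|=O(\eta B+e^{-t_*})=O(T/n).\tag{11}$$

**Step 5: the codeword is written.** Consider the pulse for cell $l$, and the steps with $t_k$ within $D/(8C_1)$ of its peak. At these steps, $\Lambda_l(\boldsymbol\alpha_k)\ge D/2$ by (7) and (9). Each cell has at most one pulse, so $v_{k,l}\le C_2D^2\le D/4$. Therefore $\pi_k\ge D/12$. The lengths $h_k$ of these steps sum to at least $D/(8C_1)$.

It follows that each cell of $\mathbf u^*$ ends with a value in $[c_2D^2,C_2D^2]$, where $c_2=1/(96C_1)$. All other cells stay at zero. The constants $c_2$ and $C_2$ do not depend on $J$, so we may take $J\ge8C_2/c_2$. Set

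$$r=c_2D^2\sqrt W=\Theta\big(T^{1/2-4/(m-1)}\big),\qquad C_z=\{\mathbf y:\langle\mathbf u,\mathbf v\rangle\le r/2\ \text{ for all }\mathbf u\in V\}.$$

For $\mathbf u\ne\mathbf u^*$ and all $k$, we have $\langle\mathbf u,\mathbf v_k\rangle\le2C_2D^2\sqrt W/J\le r/4$. Since $\mathbf u^*$ is free and $\mathbf p_z$ has no $\mathbf v$-component, the run is safe for every $z\in S$.

On the other hand, $\langle\mathbf u^*,\mathbf v_K\rangle\ge r$, and $r\to\infty$. Lemma 2(b) and (11) give

$$F(\mathbf x_K)-F(\mathbf 0)\ge\kappa\,\frac{\nu W}n\,H(r/2)-O(T/n)\ge\frac{c\,T^{3/2-\beta}}n.$$

Parts (a) and (c) of Lemma 2, together with (11), give the remaining claims. The dimension is $d+m+JW+3=O(n)$. ∎
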